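\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,booktabs}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\vt}{\vartheta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Not Assuming Mean Reversion in the Controlled AR(1) Model with Stationary Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the choice of a deterministic input for estimating the coefficient of a first order autoregression with stationary Gaussian noise, when the coefficient is only known to lie in an interval $[a,b]$ with $-1<a\le 1<b$. The error is normalized by the Fisher information of the input that is optimal for the true coefficient. If the spectral density behaves like $|\lambda|^{1-2H}$ at the origin and $b<\sqrt e$, the minimax quadratic risk over all inputs and estimators is equivalent to
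$$\frac{\sin \pi H}{2\pi(1-2\log b)}\,\log N .$$
It is attained by an explicit input and the maximum likelihood estimator, which is then asymptotically normal uniformly across the unit root. For every regular noise, the risk grows exponentially if $b>\sqrt e$. If $b<\sqrt e$, it stays bounded exactly when the noise is the increment of a stationary sequence. All power losses are treated.
\end{abstract}

\section{Introduction}\label{s1}

Many series in financial econometrics are so persistent that one cannot tell in advance whether they revert to a mean. Log-volatilities \cite{GJR} and prices during a bubble \cite{PWY} are two examples. A simple model for such a series, with an input chosen by the statistician, is
\begin{equation}\label{model}
X_n=\vt X_{n-1}+u(n)+\xi_n,\qquad n=1,\dots,N,\quad X_0=0 .
\end{equation}
Here $u$ is deterministic and $\xi$ is a centred stationary Gaussian sequence with covariance $\rho(n)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{in\lambda}f(\lambda)\,d\lambda$, $\rho(0)=1$. The noise is always assumed regular:
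\begin{equation}\label{szego}
\int_{-\pi}^{\pi}|\log f(\lambda)|\,d\lambda<\infty .
\end{equation}

For $u=0$, Brouste, Cai and Kleptsyna \cite{BCK} proved that the maximum likelihood estimator (MLE) is asymptotically normal, with convergence of moments uniformly on compact subsets of $(-1,1)$. Following work in continuous time \cite{BKP,BC}, Cai \cite{Cai} posed the design problem for \eqref{model}. Let $\I_N(\vt,u)$ be the Fisher information, let $\mathcal U_N$ be the control space \eqref{U} below, and put
$$\J_N(\vt)=\sup_{u\in\mathcal U_N}\I_N(\vt,u).$$
The aim in \cite{Cai} is an input and an estimator with $\sup_{\vt\in\K}\J_N(\vt)\E_\vt(\bar\vt_N-\vt)^2\to1$ for compact $\K\subset(0,1)$, and one input is proposed for all these values of $\vt$.

We ask what becomes of this programme when mean reversion is not assumed. Throughout the paper
$$\K=[a,b],\qquad -1<a\le 1<b,$$
and for a fixed $q>0$ we study
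\begin{equation}\label{risk}
\R_N=\inf_{u\in\mathcal U_N}\ \inf_{\bar\vt_N}\ \sup_{\vt\in\K}\ \E_\vt\Big|\sqrt{\J_N(\vt)}\,(\bar\vt_N-\vt)\Big|^q .
\end{equation}
Two effects determine $\R_N$. First, different explosive values of $\vt$ need inputs on different time scales, so the energy has to be shared among about $\log N$ scales. Second, the noise may cancel the input, and then the trajectory does not explode. To make this event rare enough, the fraction
$$\En=2(q-1)_+\log b$$
of the energy has to be spent at the very beginning. If $\En>1$, the budget does not suffice.

Without input, the limit law of the MLE changes at and beyond the unit root; see White \cite{White} and Phillips and Magdalinos \cite{PM}. For independent noise, Lai and Siegmund \cite{LS} restored uniform normality on $[-1,1]$ by sequential stopping. West \cite{West} showed that a drift restores normality at the unit root. The possible failure to explode underlies the large deviation principle of Bercu \cite{Bercu}. The idea of spreading a design over a logarithmic range of scales appears in the robust inputs for stable systems of Rojas \emph{et al.} \cite{RWGF,RGWF} and in the maximin regression designs of Braess and Dette \cite{BD}. To our knowledge, neither the order of \eqref{risk} nor the threshold $\En=1$ was known, even for white noise.

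\begin{rem}
The covariance of $\xi$ is known. The input may depend on $N$, $\K$ and $q$, but not on the observations. The limit of $\J_N/N$ stated in \cite{Cai} is not used: all the bounds on $\J_N$ that we need are proved below.
\end{rem}

Section \ref{s2} expresses the likelihood and the Fisher information through an operator on polynomials. Section \ref{s3} states the results and Section \ref{s4} gives examples. The proofs are in the Appendix.

\section{Preliminaries and Notations}\label{s2}

We write $|x|$ for the Euclidean norm, $\log_+\vt=\log\max(1,\vt)$, and $m_q=\E|Z|^q$ for $Z\sim\mathcal N(0,1)$. Positive constants $c,C$ may depend on $f,a,b,q$, and $N$ is always large. We put
$$\beta=\log b,\qquad \tau_N=\frac{(\log N)^2}{N}.$$

\subsection{Stationary Gaussian sequences}

Let $\mu$ be the measure $f(\lambda)d\lambda/2\pi$ on the circle $z=e^{i\lambda}$. Let $\mathcal H$ be the real Hilbert space of functions $g\in L^2(\mu)$ with $g(\bar z)=\overline{g(z)}$, and $\mathcal P_N\subset\mathcal H$ the space of real polynomials of degree less than $N$.

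By \eqref{szego}, $f=|D|^2$ on the circle for an outer function $D$ in the Hardy space $H^2$, positive on $(-1,1)$. For a complex polynomial $p$ of degree less than $N$, the $H^2$ norm of $pD$ is $\|p\|$. Since $z^{N-1}p(1/z)$ has the same norm as $p$,
\begin{equation}\label{eval}
|p(\zeta)|\le\frac{\max(1,|\zeta|)^{N-1}}{|D(\zeta')|\sqrt{1-|\zeta'|^2}}\,\|p\|,\qquad|\zeta|\ne1,
\end{equation}
where $\zeta'$ is whichever of $\zeta$, $1/\zeta$ lies in the unit disc.

For $\tau,s>0$ we define the following elements of $\mathcal H$:
$$k_\tau(z)=\frac1{1-e^{-\tau}z},\qquad \psi_\tau=\frac{k_\tau}{\|k_\tau\|},\qquad K_s(z)=\frac{k_s(z)}{D(z)D(e^{-s})}.$$
Cauchy's formula gives
\begin{equation}\label{repro}
\ip{g}{K_s}=g(e^{-s})\quad\text{whenever } g\in\mathcal H,\ gD\in H^2 .
\end{equation}

\subsection{Model Transformation}

Let $LL^{\top}$ be the Cholesky factorization of the covariance matrix of $(\xi_1,\dots,\xi_N)$. The diagonal entries $\sigma_n$ of $L$ are the standard deviations of the innovations. They decrease to a positive limit. The vector $\varepsilon=L^{-1}\xi$ is standard Gaussian. The control space is
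\begin{equation}\label{U}
\mathcal U_N=\{u\in\mathbb R^N:\ |L^{-1}u|^2\le N\}.
\end{equation}

\begin{rem}
In the notation of \cite{Cai}, the constraint reads $\sum_n v(n)^2/\sigma_n^2\le N$. That paper divides by $\sigma_{n+1}$ instead. Its space equals ours for white noise, and in general lies between $c\,\mathcal U_N$ and $\mathcal U_N$. So our lower bounds for $\R_N$ hold for it too, up to a constant factor.
\end{rem}

Let $S$ be the shift, $(Sx)_n=x_{n-1}$ with $x_0=0$, and put
$$w=L^{-1}u,\qquad R_\vt=L^{-1}S(\mathbf{Id}-\vt S)^{-1}L,\qquad Y=L^{-1}SX .$$
Then \eqref{model} becomes $L^{-1}X-w=\vt Y+\varepsilon$, with $Y=R_\vt(w+\varepsilon)$. Hence
\begin{equation}\label{LR}
\log\frac{d\PP_{\vt+t}}{d\PP_\vt}=tM-\frac{t^2}2|Y|^2,\qquad M=Y\cdot\varepsilon .
\end{equation}
We denote by $\hat\vt_N$ the MLE over $[a-1,b+1]$. It is the point of this interval nearest to $\vt+M/|Y|^2$.

Identify a polynomial $p=\sum_{n=1}^N p_nz^{n-1}$ with its vector of coefficients. The map $p\mapsto L^\top p$ is an isometry of $\mathcal P_N$ onto $\mathbb R^N$, under which $R_\vt^\top$ corresponds to
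\begin{equation}\label{Q}
Q_\vt p=\frac{p(z)-p(\vt)}{z-\vt}=p(\vt)\chi_\vt-p\chi_\vt,\qquad\chi_\vt(z)=\frac1{\vt-z}.
\end{equation}
We regard $Q_\vt$ as an operator from $\mathcal P_N$ to $\mathcal H$. For $h\in\mathcal H$, the \emph{input generated by $h$} is
$$u(n)=\sqrt N\,\ip{h}{z^{n-1}},\qquad n=1,\dots,N.$$
Under the isometry, $w/\sqrt N$ corresponds to the projection of $h$ on $\mathcal P_N$. Thus $\mathcal U_N$ is exactly the set of inputs generated by the unit ball of $\mathcal H$.

\subsection{Fisher Information}

Let $\Lambda=\Lambda_N(\vt)$ be the operator norm of $R_\vt$ and $\|R_\vt\|_2$ its Hilbert--Schmidt norm. For the input generated by $h$, \eqref{LR} gives
\begin{equation}\label{FI}
\I_N(\vt,u)=\E_\vt|Y|^2=|R_\vt w|^2+\|R_\vt\|_2^2,\qquad |R_\vt w|^2=N\|Q_\vt^*h\|^2 .
\end{equation}
Therefore $\J_N=N\Lambda^2+\|R_\vt\|_2^2$. The matrix $R_\vt$ is strictly lower triangular, with subdiagonal entries $\sigma_n/\sigma_{n+1}\ge1$. It follows that
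\begin{equation}\label{crude}
\Lambda\ge1,\qquad \I_N\ge\max(\Lambda^2,N-1),\qquad N\Lambda^2\le\J_N\le2N\Lambda^2 .
\end{equation}

\section{Main Results}\label{s3}

In the first two theorems we assume that, for some $H\in(0,1)$ and $c_f>0$,
\begin{equation}\label{H}
f(\lambda)\sim c_f|\lambda|^{1-2H}\qquad(\lambda\to0).
\end{equation}
Away from the origin nothing is required beyond \eqref{szego}. Put
$$g_N=\int_{1/N}^1K_s\,s^{-H}ds+(\log\log N)\int_{1/N}^{\tau_N}K_s\,s^{-H}ds .$$
When $\En<1$, let $u_N^o$ be the input generated by
\begin{equation}\label{ho}
h_N^o=\alpha_N\psi_\beta+\gamma_N\frac{g_N}{\|g_N\|},\qquad\alpha_N=\Big(\En+\frac1{\sqrt{\log N}}\Big)^{1/2},
\end{equation}
where $\gamma_N>0$ is determined by $\|h_N^o\|=1$. The two parts of this input are given by
\begin{align}
\ip{\psi_\beta}{z^{n-1}}&=\operatorname{Corr}\Big(\xi_n,\sum_{j\ge1}b^{-j}\xi_j\Big),\notag\\
\ip{g_N}{z^{n-1}}&=\int_{1/N}^1\big(1+\mathbf 1_{\{s\le\tau_N\}}\log\log N\big)e^{-s(n-1)}s^{-H}ds.\label{gn}
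\end{align}
The first is an initial pulse. The second is equivalent to $\Gamma(1-H)n^{H-1}$ for $1\ll n\le N/(\log N)^3$.

\begin{thm}\label{T1}
Assume \eqref{H}. Then
$$\sup_{u\in\mathcal U_N}\ \inf_{\vt\in\K}\frac{\I_N(\vt,u)}{\J_N(\vt)}\sim\frac{2\pi}{\sin(\pi H)\log N}.$$
If $\En<1$, then
\begin{equation}\label{effo}
\inf_{\vt\in\K}\frac{\I_N(\vt,u_N^o)}{\J_N(\vt)}\ge\frac{2\pi(1-\En)-o(1)}{\sin(\pi H)\log N}.
\end{equation}
\end{thm}

For $q>1$, the bound \eqref{effo} falls short of the best guaranteed information by the factor $1-\En$. The next theorem shows that a minimax procedure has to accept this loss.

\begin{thm}\label{T2}
Assume \eqref{H} and $\En<1$. Then
\begin{equation}\label{main}
\R_N\sim m_q\left(\frac{\sin\pi H}{2\pi(1-\En)}\,\log N\right)^{q/2},
\end{equation}
and the pair $(u_N^o,\hat\vt_N)$ attains this asymptotic value. With this input, the normalized error $\Phi_N=\sqrt{\I_N(\vt,u_N^o)}\,(\hat\vt_N-\vt)$ has the following properties:
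\begin{itemize}
\item $\sup_{\vt\in\K}|\E_\vt\phi(\Phi_N)-\E\phi(Z)|\to0$ for every bounded continuous $\phi$, where $Z\sim\mathcal N(0,1)$;
\item $\sup_{\vt\in\K}\big|\E_\vt|\Phi_N|^q-m_q\big|\to0$.
\end{itemize}
\end{thm}

The threshold $\En=1$ is the same for all regular noises. Below it, we can say exactly when the price is bounded.

\begin{thm}\label{T3}
Assume only \eqref{szego}. Then
$$\lim_{N\to\infty}\frac1N\log\R_N=\frac12(\En-1)_+ .$$
If $\En<1$, then $\R_N$ is bounded when
\begin{equation}\label{cob}
\int_{-\pi}^\pi\frac{f(\lambda)}{\lambda^2}\,d\lambda<\infty,
\end{equation}
and $\R_N\to\infty$ otherwise.
\end{thm}

\begin{rem}
Condition \eqref{cob} says that $\xi_n=\eta_n-\eta_{n-1}$ for a stationary Gaussian sequence $\eta$. At $\En=1$ we have not determined the order of $\R_N$ beyond $\R_N=e^{o(N)}$.
\end{rem}

\begin{rem}
The input proposed in \cite{Cai} for $0<\vt<1$ has $|w_n|\le1$. Its generator in $\mathcal P_N$ has coordinates $w_n/\sqrt N$ in the basis of orthonormal polynomials, so it tends weakly to zero. By Lemma \ref{lower}(i) below, with this input every estimator has normalized quadratic risk at least $b^{N-o(N)}$ somewhere on $\K$.
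\end{rem}

\section{Examples}\label{s4}

Take $q=2$, so that the threshold is $b=\sqrt e\approx1.649$. AR(1) noise and invertible MA(1) noise satisfy \eqref{H} with $H=1/2$. Fractional Gaussian noise (fGn) satisfies it with its Hurst exponent. The table gives the limit of $\R_N/\log N$, computed from \eqref{main}.

\begin{center}
\begin{tabular}{lcc}
\toprule
Noise & $b=1.1$ & $b=1.5$\\
\midrule
White, AR(1), invertible MA(1) & 0.197 & 0.842\\
fGn, $H=0.65$ & 0.175 & 0.750\\
fGn, $H=0.1$ & 0.061 & 0.260\\
\bottomrule
\end{tabular}
\end{center}

The MA(1) noise with $f(\lambda)=1-\cos\lambda$, which is the limit of fGn as $H\to0$, satisfies \eqref{cob}. For it, $\R_N$ is bounded whenever $b<\sqrt e$. For all these noises, $\R_N=(b/\sqrt e)^{N+o(N)}$ when $b>\sqrt e$.

\section{Appendix}

Among the lemmas, only Lemma \ref{power} uses \eqref{H}. We write $C_H=2\pi/\sin\pi H$.

\subsection{Proof of Theorem \ref{T1}}

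We begin with the growth of $\Lambda_N$. Since $R_\zeta$ is a matrix polynomial in $\zeta$, the function $\log\Lambda_N(\zeta)$ is subharmonic on $\mathbb C$. By \eqref{eval} and \eqref{Q},
\begin{equation}\label{Lbound}
\Lambda_N(\zeta)\le\frac1{\big||\zeta|-1\big|}+\frac{\max(1,|\zeta|)^{N-1}\,\|\chi_\zeta\|}{|D(\zeta')|\sqrt{1-|\zeta'|^2}},\qquad|\zeta|\neq1 .
\end{equation}

\begin{lem}\label{growth}
Uniformly on $\K$, $\log\Lambda_N(\vt)\le N\log_+\vt+o(N)$. On each compact subset of $(-1,1)$, the ratio $\I_N(\vt,u)/\J_N(\vt)$ is bounded away from zero, uniformly in $u$ and $N$.
\end{lem}

\begin{proof}
Fix $\eta>0$. On the circle $|\zeta|=e^\eta\max(1,\vt)$, \eqref{Lbound} gives $\Lambda_N(\zeta)\le C_\eta|\zeta|^N$. The maximum principle proves the first claim. On a compact subset of $(-1,1)$, $\Lambda_N$ is bounded by \eqref{Lbound}, and \eqref{crude} proves the second.
\end{proof}

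On the explosive side $R_\vt$ is almost of rank one. Let $v$ be a unit eigenvector of $R_\vt^\top R_\vt$ for the eigenvalue $\Lambda^2$.

\begin{lem}\label{rank}
Let $\vt=e^\tau$ with $\tau_N\le\tau\le\beta$. Then $\Lambda\ge c\vt^N$, and all other singular values of $R_\vt$ are at most $N$. Uniformly in such $\tau$ and in inputs generated by $h$ with $\|h\|\le1$,
$$(v\cdot w)^2=N\ip h{\psi_\tau}^2+o(1),\qquad\frac{\I_N}{N\Lambda^2}=\ip h{\psi_\tau}^2+O\Big(\frac1N\Big),\qquad\frac{\J_N}{N\Lambda^2}=1+O\Big(\frac1N\Big).$$
\end{lem}

\begin{proof}
In \eqref{Q}, the map $p\mapsto p\chi_\vt$ has norm at most $1/(\vt-1)\le N$. The map $p\mapsto p(\vt)\chi_\vt$ has rank one and range $\mathbb R\psi_\tau$. Taking $p=z^{N-1}$ shows that its norm is at least $\vt^{N-1}/(1+\vt)$. As $\vt^N\ge e^{(\log N)^2}$, this exceeds every power of $N$. The statements on the singular values follow, and also
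$$\Big|\,\|Q_\vt^*h\|-\Lambda|\ip h{\psi_\tau}|\,\Big|\le2N .$$
Moreover $\|R_\vt\|_2^2=\Lambda^2+O(N^3)$ and $|R_\vt w|^2=\Lambda^2(v\cdot w)^2+O(N^3)$. Now apply \eqref{FI}.
\end{proof}

The design problem is thus governed by the angles between the vectors $\psi_\tau$.

\begin{lem}\label{gram}
Let $F(\tau)=(1-e^{-2\tau})\|k_\tau\|^2$. Then
\begin{equation}\label{gramf}
\ip{k_\tau}{k_t}=\frac{F(\tau)+F(t)}{2(1-e^{-\tau-t})},\qquad
\ip{\psi_\tau}{\psi_t}=\frac{F(\tau)+F(t)}{2\sqrt{F(\tau)F(t)}}\cdot\frac{\sqrt{(1-e^{-2\tau})(1-e^{-2t})}}{1-e^{-\tau-t}}.
\end{equation}
In particular $\ip{\psi_\tau}{\psi_\beta}\ge\sqrt{\tau/\beta}$ for $0<\tau\le\beta$.
\end{lem}

\begin{proof}
For $|z|=1$, $r=e^{-\tau}$ and $r'=e^{-t}$,
$$\frac{1+rz}{1-rz}+\frac{1+r'\bar z}{1-r'\bar z}=\frac{2(1-rr')}{(1-rz)(1-r'\bar z)}.$$
Since $\mu$ is symmetric, the terms on the left have integrals $F(\tau)$ and $F(t)$. This gives \eqref{gramf}. The first factor in $\ip{\psi_\tau}{\psi_\beta}$ is at least one. For $\tau\le\beta$ the square of the second is at least $(1-e^{-2\tau})/(1-e^{-2\beta})$, which is at least $\tau/\beta$ by concavity.
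\end{proof}

\begin{lem}\label{power}
Assume \eqref{H}.
\begin{enumerate}
\item[(i)] $\|k_\tau\|^2\sim c_f\tau^{-2H}/(2\sin\pi H)$ as $\tau\to0$, and $\|g_N\|^2\sim(\pi/c_f)\log N$.
\item[(ii)] For every $\kappa>0$ and all sufficiently small $\eta>0$,
$$\int_0^\eta\ip g{\psi_\tau}^2\,\frac{d\tau}\tau\le(1+\kappa)\,C_H\|g\|^2\qquad\text{for all }g\in\mathcal H.$$
\item[(iii)] For $-1\le\tau\le\beta$ we have $\Lambda_N(e^\tau)\le CW$, where $W=e^{N\tau_+}\min(N,1/|\tau|)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) We have $|1-re^{i\lambda}|^2=(1-r)^2+4r\sin^2(\lambda/2)$. Frequencies outside a fixed neighbourhood of $0$ contribute $O(1)$ to $\|k_\tau\|^2$. The substitution $\lambda=\tau x$ and dominated convergence give
$$\tau^{2H}\|k_\tau\|^2\to\frac{c_f}{\pi}\int_0^\infty\frac{x^{1-2H}}{1+x^2}\,dx=\frac{c_f}{2\sin\pi H}.$$
Next, $\log(f/|1-z|^{1-2H})$ is integrable on the circle and tends to $\log c_f$ at $z=1$. Its Poisson integral has the same limit, that is,
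\begin{equation}\label{Dasy}
|D(\zeta)|^2\sim c_f|1-\zeta|^{1-2H}\qquad(\zeta\to1,\ |\zeta|<1).
\end{equation}
By \eqref{repro} and \eqref{Dasy},
$$(st)^{1-H}\ip{K_s}{K_t}=\frac{(st)^{1-H}}{D(e^{-s})D(e^{-t})(1-e^{-s-t})}\sim\frac1{c_f}\,\frac{\sqrt{st}}{s+t}\qquad(s,t\to0),$$
and the ratio of the two sides is bounded on $(0,1]^2$. Integrate against $ds\,dt/(st)$ and use $\int_0^\infty\frac{\sqrt{st}}{s+t}\frac{dt}t=\pi$. The first term of $g_N$ has squared norm equivalent to $(\pi/c_f)\log N$. The second has squared norm $O((\log\log N)^3)$.

(ii) This is a form of Hilbert's inequality. By (i), $F(\tau)$ is equivalent to a constant times $\tau^{1-2H}$. So \eqref{gramf} gives, for small $\eta$ and $\tau,t\le\eta$,
$$0\le\ip{\psi_\tau}{\psi_t}\le(1+\kappa)\frac{\cosh((H-\frac12)x)}{\cosh(x/2)},\qquad x=\log\frac\tau t .$$
The last fraction has integral $C_H$ over $x\in\mathbb R$. For bounded $\phi$ with compact support in $(0,\eta]$, Young's inequality yields
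$$\Big\|\int\phi(\tau)\psi_\tau\frac{d\tau}\tau\Big\|^2\le(1+\kappa)C_H\int\phi(\tau)^2\frac{d\tau}\tau .$$
Statement (ii) is the dual inequality.

(iii) For $\tau$ bounded away from $0$, this follows from \eqref{Lbound}. Let $\zeta$ be a complex number near $1$, and put $s=|\zeta-1|$ and $y=\big||\zeta|-1\big|\le s$. If $y>0$, then on the circle
$$|1-e^{-s}z|\le s+|1-z|\le 2s+|\zeta-z|\le\frac{3s}y\,|\zeta-z|.$$
Hence $\|\chi_\zeta\|\le Cs^{1-H}/y$ by (i). With \eqref{Lbound} and \eqref{Dasy} we get
$$\Lambda_N(\zeta)\le C\max(1,|\zeta|)^N s^{1/2}y^{-3/2}.$$
For real $\zeta$ we have $s=y$, which proves (iii) when $|\tau|\ge1/N$. On the complex circle $\tau=2e^{i\varphi}/N$ the same bound gives
$$\log\Lambda_N(e^\tau)\le\log(CN)+\tfrac32\log(1/|\cos\varphi|).$$
The last term is nonnegative and integrable. The Poisson kernel of this disc is at most $3$ at the points $|\tau|\le1/N$. By subharmonicity, $\Lambda_N(e^\tau)\le CN$ at these points.
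\end{proof}

We now prove the theorem.

\emph{Upper bound.} Let $\|h\|\le1$, and let $\kappa$ and $\eta\le\beta$ be as in Lemma \ref{power}(ii). Then some $\tau\in[\tau_N,\eta]$ has $\ip h{\psi_\tau}^2\le(1+\kappa)C_H/\log(\eta/\tau_N)$. Since $\log(\eta/\tau_N)\sim\log N$, Lemma \ref{rank} gives the upper bound in the first statement. That statement does not involve $q$, so its lower bound is \eqref{effo} for $q=1$, where $\En=0$. It remains to prove \eqref{effo}.

By \eqref{repro}, $\ip{g_N}{\psi_\beta}=O(1)$, while $\|g_N\|\to\infty$. Therefore $\gamma_N^2\to1-\En$. The values $\vt\le1/e$ are covered by Lemma \ref{growth}. For the others, write $\vt=e^\tau$.

\emph{The range $\tau_N\le\tau\le\beta$.} By \eqref{repro},
$$\ip{g_N}{k_\tau}\ge\int_{1/N}^1\frac{s^{-H}ds}{s+\tau}=\tau^{-H}\int_{1/(N\tau)}^{1/\tau}\frac{x^{-H}dx}{1+x}.$$
The last integral tends to $\pi/\sin\pi H$ uniformly for $\tau_N\le\tau\le(\log N)^{-1/4}$. For these $\tau$, Lemma \ref{power}(i) gives $\ip{g_N}{\psi_\tau}^2/\|g_N\|^2\ge(C_H-o(1))/\log N$. Both terms of \eqref{ho} have a positive inner product with $\psi_\tau$, so Lemma \ref{gram} gives
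$$\ip{h_N^o}{\psi_\tau}^2\ge\frac{\En\tau}\beta+\frac{\tau}{\beta\sqrt{\log N}}+\gamma_N^2\frac{\ip{g_N}{\psi_\tau}^2}{\|g_N\|^2}.$$
For $\tau>(\log N)^{-1/4}$ the middle term is much larger than $1/\log N$. Thus, uniformly on $[\tau_N,\beta]$,
\begin{equation}\label{ign}
\ip{h_N^o}{\psi_\tau}^2\ge\frac{\En\tau}\beta+\frac{(1-\En)C_H-o(1)}{\log N}.
\end{equation}
Lemma \ref{rank} now gives \eqref{effo} in this range.

\emph{The range $-1\le\tau\le\tau_N$.} Put $\ell=\min(N,1/\tau_+)$, so that $1/\tau_N\le\ell\le N$. Let $m=\lfloor\ell/4\rfloor$ and $p=z^{N-m}+\dots+z^{N-1}$. On the circle $|p|\le\min(m,2/|1-z|)\le3|k_{1/m}|$, hence $\|p\|\le C\ell^H$. We have
$$\ip{g_N}{Q_\vt p}=\sum_{n=N-m+1}^N\ \sum_{j=1}^{n-1}\vt^{n-1-j}\ip{g_N}{z^{j-1}},$$
and all terms are positive by \eqref{gn}. One of the intervals $[1/(2\ell),1/\ell]$ and $[1/\ell,2/\ell]$ lies in $[1/N,\tau_N]$. So \eqref{gn} gives
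$$\ip{g_N}{z^{j-1}}\ge c\,\ell^{H-1}\log\log N\qquad(j\le\ell).$$
For each $n>N-m$, the sum of $\vt^{n-1-j}$ over $j\le\min(\ell,n-1)$ is at least $cW$. Indeed, if $\tau\le1/N$ this sum is $\sum_{i=0}^{n-2}e^{i\tau}$. If $\tau>1/N$, then $\ell=1/\tau$ and each $j\le\ell/2$ contributes at least $e^{N\tau-1}$. Consequently
$$\ip{g_N}{Q_\vt p}\ge c\,\ell^HW\log\log N .$$

We check that the pulse cannot cancel this contribution. We have $Q_\vt p=\sum_{i=1}^{N-1}\vt^{i-1}Q_0^ip$, where $\sum_{i=1}^{N-1}\vt^{i-1}\le CW$ and each $Q_0^ip$ is a sum of consecutive monomials. As $\psi_\beta$ is bounded,
$$|\ip{\psi_\beta}{Q_\vt p}|\le CW\int\min\Big(N,\frac2{|1-z|}\Big)d\mu\le CW(N^{2H-1}+\log N).$$
This is $o(\ell^HW/\sqrt{\log N})$, because $\ell\ge N/(\log N)^2$ and $0<H<1$. By Lemma \ref{power}(i) and (iii),
$$\|Q_\vt^*h_N^o\|\ge\frac{\ip{h_N^o}{Q_\vt p}}{\|p\|}\ge c\,\frac{\log\log N}{\sqrt{\log N}}\,\Lambda .$$
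By \eqref{FI} and \eqref{crude}, $\I_N/\J_N\ge c(\log\log N)^2/\log N$ in this range. This completes the proof of Theorem \ref{T1}. \qed

\subsection{Proof of Theorem \ref{T2}}

For a given input and parameter, put $\delta=\Lambda^2/\I_N\le1$. We first record two facts.

The variable $|Y|$ is a $\Lambda$-Lipschitz function of $\varepsilon$, and $\E_\vt|Y|^2=\I_N$. The Gaussian Poincar\'e and concentration inequalities give
\begin{equation}\label{conc}
\operatorname{Var}\frac{|Y|}{\sqrt{\I_N}}\le\delta,\qquad\PP_\vt\big(|Y|^2\le\I_N/4\big)\le2e^{-1/(32\delta)} .
\end{equation}
For the second bound, note that $\E_\vt|Y|\ge\frac34\sqrt{\I_N}$ if $\delta\le7/16$, and that the bound is trivial otherwise.

Next, $M$ has mean zero and variance $\I_N$, since $Y_n$ depends only on $\varepsilon_1,\dots,\varepsilon_{n-1}$. Diagonalizing $(R_\vt+R_\vt^\top)/2$ gives $M=\sum_j(c_jZ_j+a_j(Z_j^2-1))$, with independent standard normal $Z_j$, $|a_j|\le\Lambda$ and $\sum_j(c_j^2+2a_j^2)=\I_N$. So the cumulant of order $k\ge3$ of $M/\sqrt{\I_N}$ is at most $C_k\delta^{k/2-1}$ in absolute value. Each moment of $M/\sqrt{\I_N}$ is therefore uniformly bounded. Along any sequence of inputs and parameters with $\delta\to0$,
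\begin{equation}\label{LAN}
M/\sqrt{\I_N}\Longrightarrow\mathcal N(0,1),\qquad|Y|^2/\I_N\to1\ \text{ in probability}.
\end{equation}

The next lemma bounds the risk of the MLE, including the part due to trajectories that fail to explode.

\begin{lem}\label{mle}
\emph{(i)} In the setting of Lemma \ref{rank}, for every event $B$,
$$\E_\vt\Big[\big|\sqrt{\J_N}(\hat\vt_N-\vt)\big|^q\mathbf 1_B\Big]\le CN^q\,\PP_\vt(B)^{1/2}+CN^{q+1}\Lambda^{(q-1)_+}\exp\Big(\sqrt N-\frac N2\ip h{\psi_\tau}^2\Big).$$
\emph{(ii)} Let $u_N$ be generated by $h_N$, $\|h_N\|\le1$, and let $d_N\ge c/\log N$. Suppose that
\begin{enumerate}
\item[(a)] $\I_N(\vt,u_N)\ge d_N\J_N(\vt)$ on $\K$;
\item[(b)] $\ip{h_N}{\psi_\tau}^2\ge\En\tau/\beta+d_N$ for $\tau_N\le\tau\le\beta$;
\item[(c)] $\log\Lambda_N(\vt)\le N\log_+\vt+o(Nd_N)$ uniformly on $\K$.
\end{enumerate}
Then $\Phi_N=\sqrt{\I_N(\vt,u_N)}(\hat\vt_N-\vt)$ has the two properties listed in Theorem \ref{T2}, and
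$$\sup_{\vt\in\K}\E_\vt\big|\sqrt{\J_N}(\hat\vt_N-\vt)\big|^q\le(m_q+o(1))\,d_N^{-q/2}.$$
\end{lem}

\begin{proof}
(i) Let $G=v\cdot(w+\varepsilon)$, and let $\varepsilon^\perp$ be the component of $\varepsilon$ orthogonal to $v$. These are independent, and $G\sim\mathcal N(v\cdot w,1)$. Since $|Y|\ge\Lambda|G|$,
$$|\hat\vt_N-\vt|\le C\min\Big(1,\frac{|\varepsilon|}{\Lambda|G|}\Big).$$
On $\{|G|>1\}$ the normalized error is at most $C\sqrt N|\varepsilon|$ by \eqref{crude}. The Cauchy--Schwarz inequality gives the first term.

On $\{|G|\le1\}$ we have $|\varepsilon|\le U:=|\varepsilon^\perp|+2\sqrt N$. The density of $G$ on $[-1,1]$ is at most $\exp(\sqrt N-(v\cdot w)^2/2)$, and
$$\int_{-1}^1\min\Big(1,\frac U{\Lambda|x|}\Big)^qdx\le C\Big(\frac U\Lambda\Big)^{\min(q,1)}(1+\log\Lambda).$$
Now use $\log\Lambda\le CN$, $\E U^{\min(q,1)}\le CN^{q/2}$, $\J_N\le2N\Lambda^2$ and Lemma \ref{rank}. This gives the second term.

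(ii) It suffices to argue along an arbitrary sequence of points of $\K$. By (a) and \eqref{crude}, $1/\delta\ge Nd_N\to\infty$. As $\I_N\to\infty$, \eqref{LAN} shows that $\Phi_N\Longrightarrow\mathcal N(0,1)$.

Let $B=\{|Y|^2\le\I_N/4\}$, so that $\PP_\vt(B)\le2e^{-Nd_N/32}$ by \eqref{conc}. Outside $B$ we have $|\Phi_N|\le4|M|/\sqrt{\I_N}$, so $|\Phi_N|^q\mathbf 1_{B^c}$ is uniformly integrable. It remains to show that $\E_\vt|\Phi_N|^q\mathbf 1_B\to0$.

If $\log_+\vt\le d_N/(64q)$, then by (c) this expectation is at most
$$C\J_N^{q/2}\PP_\vt(B)\le CN^{q/2}e^{-Nd_N/64+o(Nd_N)}.$$
Otherwise $\tau=\log\vt\ge\tau_N$ and (i) applies. Since $\En\tau/\beta=2(q-1)_+\tau$, conditions (b) and (c) give the bound
$$CN^qe^{-Nd_N/64}+CN^{q+1}e^{\sqrt N-Nd_N/2+o(Nd_N)}.$$
Both bounds tend to zero. The last assertion follows from (a) and the convergence of moments.
\end{proof}

We turn to lower bounds. We use the local asymptotic minimax theorem of H\'ajek and Le Cam \cite[Theorem 3.11.5]{VW} in the following form. Suppose that, for each $t\in\mathbb R$, under $P_{N,0}$ we have $\log(dP_{N,t}/dP_{N,0})=t\Delta_N-t^2/2+o_P(1)$ with $\Delta_N\Longrightarrow\mathcal N(0,1)$. Then any statistics $T_N$ satisfy
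$$\lim_{A\to\infty}\liminf_{N\to\infty}\sup_{|t|\le A}E_{N,t}|T_N-t|^q\ge m_q.$$

\begin{lem}\label{lower}
Take any estimators and any inputs generated by $h_N$, $\|h_N\|\le1$. Let $r_N$ be the corresponding supremum in \eqref{risk}. The following hold, also along subsequences.
\begin{enumerate}
\item[(i)] $N^{-1}\log r_N\ge(q-1)\beta-\frac12\ip{h_N}{\psi_\beta}^2-o(1)$.
\item[(ii)] If $r_N=o(N^{q/2})$ and $t_N\in[\tau_N,\beta/2]$, then
$$r_N\ge(m_q-o(1))\big(\ip{h_N}{\psi_{t_N}}^2+C/N\big)^{-q/2}.$$
\end{enumerate}
\end{lem}

\begin{proof}
Every estimate is at distance at least $|\vt_0-\vt_1|/2$ from one of two given points $\vt_0,\vt_1$. Hence
\begin{equation}\label{two}
\max_{i=0,1}\E_{\vt_i}|\bar\vt_N-\vt_i|^q\ge\frac12\Big|\frac{\vt_0-\vt_1}2\Big|^q\int\min(d\PP_{\vt_0},d\PP_{\vt_1}).
\end{equation}

(i) Take $\vt_0=b$ and $\vt_1=b-N^{-2}$. With $\Lambda$, $G$ and $\varepsilon^\perp$ defined at $\vt_0$, consider the event
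$$\Omega_N=\{|G|\le1/\Lambda,\ |\varepsilon^\perp|\le2\sqrt N\}.$$
By independence and Lemmas \ref{growth} and \ref{rank},
$$\PP_b(\Omega_N)\ge\frac c\Lambda\,e^{-(v\cdot w)^2/2}\ge\exp\Big(-N\beta-\frac N2\ip{h_N}{\psi_\beta}^2-o(N)\Big).$$
On $\Omega_N$ we have $|\varepsilon|\le4\sqrt N$. The bound on the other singular values gives $|Y|\le4N^{3/2}$ there. So by \eqref{LR}, $d\PP_{\vt_1}/d\PP_{\vt_0}\ge c$ on $\Omega_N$. Since $\J_N\ge cb^{2N}$ at both points, \eqref{two} gives $r_N\ge cN^{-2q}b^{qN}\PP_b(\Omega_N)$.

(ii) Let $\Lambda$, $\I_N$ and $\delta$ refer to $\vt_0=e^{t_N}$, and put $\vt_t=\vt_0+t/\sqrt{\I_N}$. For bounded $t$ these points lie in $\K$, since $\I_N^{-1/2}\le1/\Lambda=o(\tau_N)$. The identity $R_\vt-R_{\vt'}=(\vt-\vt')R_\vt R_{\vt'}$ shows that $1/\Lambda_N$ is $1$-Lipschitz. Therefore
\begin{equation}\label{Jloc}
\frac{\J_N(\vt_t)}{\I_N}\ge\frac{N\Lambda_N(\vt_t)^2}{\I_N}\ge\frac{N\delta}{(1+|t|\sqrt\delta)^2}.
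\end{equation}
By \eqref{LR}, the Kullback--Leibler divergence $\E_{\vt_0}\log(d\PP_{\vt_0}/d\PP_{\vt_1})$ equals $1/2$. Pinsker's inequality, \eqref{two} and \eqref{Jloc} give $r_N\ge c(N\delta)^{q/2}$. Hence $\delta\to0$.

By \eqref{LR} and \eqref{LAN}, the minimax theorem applies to $P_{N,t}=\PP_{\vt_t}$ and $T_N=\sqrt{\I_N}(\bar\vt_N-\vt_0)$. With \eqref{Jloc}, it yields $r_N\ge(m_q-o(1))(N\delta)^{q/2}$. Finally, $1/(N\delta)\le\ip{h_N}{\psi_{t_N}}^2+C/N$ by Lemma \ref{rank}.
\end{proof}

We can now prove the theorem. By \eqref{effo}, \eqref{ign}, Lemma \ref{power}(iii) and \eqref{Lbound}, the input $u_N^o$ satisfies (a), (b) and (c) with $d_N=((1-\En)C_H-o(1))/\log N$. Lemma \ref{mle} gives the properties of $\Phi_N$ and the upper bound in \eqref{main}.

For the lower bound, choose inputs and estimators with $r_N\le\R_N+1=O((\log N)^{q/2})$. Write $h_N=x_N\psi_\beta+h_N'$ with $h_N'\perp\psi_\beta$. Lemma \ref{lower}(i) gives $x_N^2\ge\En-o(1)$, so
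$$\|h_N'\|^2\le1-\En+o(1).$$
Fix $\kappa>0$. Choose $\eta\le\beta/2$ so small that Lemma \ref{power}(ii) holds and $\int_0^\eta\ip{\psi_\beta}{\psi_\tau}^2d\tau/\tau\le\kappa^2$. This is possible because the integral converges, by that lemma. Minkowski's inequality gives
$$\Big(\int_{\tau_N}^\eta\ip{h_N}{\psi_\tau}^2\frac{d\tau}\tau\Big)^{1/2}\le\kappa+\sqrt{(1+\kappa)(1-\En)C_H}+o(1).$$
Let $t_N$ minimize $\ip{h_N}{\psi_\tau}^2$ on $[\tau_N,\eta]$. Since $\log(\eta/\tau_N)\sim\log N$, Lemma \ref{lower}(ii) yields
$$\liminf_{N\to\infty}\frac{r_N}{(\log N)^{q/2}}\ge m_q\Big(\kappa+\sqrt{(1+\kappa)(1-\En)C_H}\Big)^{-q}.$$
Letting $\kappa\to0$ proves \eqref{main}. \qed

\subsection{Proof of Theorem \ref{T3}}

\emph{The exponential rate.} Lemma \ref{lower}(ii) implies $\liminf\R_N\ge m_q$. Together with Lemma \ref{lower}(i), this gives $\liminf N^{-1}\log\R_N\ge(\En-1)_+/2$.

For the upper bound, use the MLE and the input generated by $\psi_\beta$. If $\vt\le e^{\tau_N}$, the risk is at most $C\J_N^{q/2}\le e^{o(N)}$ by Lemma \ref{growth}. If $\vt=e^\tau$ with $\tau_N\le\tau\le\beta$, apply Lemma \ref{mle}(i) with $B$ the whole space. By Lemmas \ref{growth} and \ref{gram}, the risk is at most
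$$CN^q+\exp\Big(\frac{N\tau}{2\beta}(\En-1)+o(N)\Big).$$
This proves the first statement.

\emph{Divergence.} Put $V=\int|1-z|^{-2}d\mu$, so that \eqref{cob} means $V<\infty$. Suppose that $V=\infty$ and that $\R_N$ is bounded along a subsequence. Choose inputs and estimators with $r_N\le\R_N+1$. Along a further subsequence, their generators converge weakly to some $h\in\mathcal H$. Lemma \ref{lower}(ii) with constant $t_N=\tau$ gives $\ip h{\psi_\tau}^2\ge c$ for all $\tau\in(0,\beta/2]$, with $c$ independent of $\tau$.

On the other hand, $\|k_\tau\|\to\infty$ as $\tau\to0$, by Fatou's lemma. So the unit vectors $\psi_\tau$ tend to zero almost everywhere, and hence weakly. This is a contradiction.

\emph{Boundedness.} Let $V<\infty$ and $\En<1$. To treat the values of $\vt$ near $1$, we replace $\mu$ by a discrete measure.

\begin{lem}\label{quad}
There is a symmetric probability measure $\nu$, carried by exactly $N$ points of the unit circle different from $1$, such that $\int z^jd\nu=\int z^jd\mu$ for $|j|<N$ and $\int|1-z|^{-2}d\nu\le V$.
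\end{lem}

\begin{proof}
Let $P$ be the monic orthogonal polynomial of degree $N-1$ for $\mu$. It is real, and its zeros lie in the open unit disc. Put $\omega(z)=zP(z)+z^{N-1}P(1/z)$. The Szeg\H{o} quadrature theorem \cite{JNT} states that $\omega$ has $N$ simple zeros on the unit circle, and that they carry a measure $\nu$ with positive weights and with the same moments of order $|j|<N$ as $\mu$. These moments determine the weights, so $\nu$ is symmetric. Also $\omega(1)=2P(1)\ne0$.

The function $(1-|\omega(z)/\omega(1)|^2)/|1-z|^2$ is a polynomial of degree $N-1$ in $\cos\lambda$, so its integrals for $\nu$ and $\mu$ agree. The first equals $\int|1-z|^{-2}d\nu$ and the second is at most $V$.
\end{proof}

The inner products of $L^2(\nu)$ and $L^2(\mu)$ agree on $\mathcal P_N$. Let $\frac12\le\vt\le2$. From
\begin{equation}\label{dist}
|\vt-z|^2=(\vt-1)^2+\vt|1-z|^2
\end{equation}
we get $\|\chi_\vt\|_\nu^2\le2V$. With $r=1/b$,
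$$\ip{k_\beta}{\chi_\vt}_\nu=\int\frac{(1+r\vt)(1-\cos\lambda)+(\vt-1)(1-r)}{|1-rz|^2\,|\vt-z|^2}\,d\nu\ge\frac{1-\rho(1)}{36}-\frac{2V|\vt-1|}{1-r}.$$
So there are $\eta\in(0,\frac12)$ and $c_1>0$, independent of $N$, such that $\ip{\psi_\beta}{\chi_\vt}_\nu\ge c_1$ for $|\vt-1|\le\eta$. Similarly $\|k_\tau\|^2\le bV$ for $0<\tau\le\beta$, and \eqref{gramf} gives $\ip{\psi_\beta}{\psi_\tau}\ge c_2>0$ for these $\tau$.

Let $z_0,\bar z_0$ be the two points of the support of $\nu$ nearest to $1$. Let $p_0$ be a real polynomial of degree $N-2$ and norm one which vanishes at all the other points. Let $\psi_\beta^N\in\mathcal P_N$ be the Taylor polynomial of $\psi_\beta$, which converges to $\psi_\beta$ uniformly on the circle. For a small fixed $\kappa>0$ put
$$h_N=(1-2\kappa)\psi_\beta^N\pm\kappa p_0,$$
with the sign chosen so that $|\ip{h_N}{p_0}|\ge\kappa$. Then $\|h_N\|\le1$, and $h_N-\psi_\beta$ has norm at most $4\kappa$ in both $L^2(\mu)$ and $L^2(\nu)$. Take $\kappa$ so small that $4\kappa\sqrt{2V}\le c_1/2$ and $8\kappa\le(1-\En)c_2^2/2$. By Lemma \ref{gram}, for $0<\tau\le\beta$,
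\begin{equation}\label{b3}
\ip{h_N}{\psi_\tau}^2\ge\ip{\psi_\beta}{\psi_\tau}^2-8\kappa\ge\frac{\En\tau}\beta+\frac{(1-\En)c_2^2}2 .
\end{equation}

Now let $|\vt-1|\le\eta$, so that $\ip{h_N}{\chi_\vt}_\nu\ge c_1/2$. Put
$$A_1=\frac1{|\vt-z_0|},\qquad A_2=\sup_{p\in\mathcal P_N,\ \|p\|=1}|p(\vt)| .$$
By \eqref{dist}, $A_1$ is the maximum of $|\chi_\vt|$ on the support of $\nu$. Reading \eqref{Q} in $L^2(\nu)$, we obtain
$$\Lambda\le A_1+\sqrt{2V}A_2,\qquad\|Q_\vt^*h_N\|\ge\tfrac12c_1A_2-A_1 .$$
The polynomial $p=(z-\vt)p_0\in\mathcal P_N$ has norm $1/A_1$ and satisfies $Q_\vt p=p_0$. Hence also $\|Q_\vt^*h_N\|\ge\kappa A_1$. These three inequalities give $\Lambda\le C\|Q_\vt^*h_N\|$. By \eqref{FI} and \eqref{crude}, $\I_N\ge c\J_N$ for $|\vt-1|\le\eta$.

The same bound holds for $\vt\le1-\eta$ by Lemma \ref{growth}, and for $\vt\ge1+\eta$ by \eqref{b3} and Lemma \ref{rank}. Thus conditions (a) and (b) of Lemma \ref{mle} hold with a constant $d_N$, and (c) is then Lemma \ref{growth}. It follows that $\R_N$ is bounded. \qed

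\end{document}
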